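# Settling Time and Optimal Placement of Unsignalized Intersections for a Platoon on a Closed Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the positions of intersections affect the convergence of $n$ first-order vehicles on a closed path. The smooth-crossing controller of Hu, Pei, Ahmed and Jayawardhana is applied at each of a fixed number $m$ of intersections. For large $n$, bounded gain ratios, and initial errors smaller than the crossing clearance, we find the *settling time* of the nonlinear switched system up to constant factors, for every placement. It is governed by simultaneous rational approximation of the loop-length ratios. With fixed gains, a central intersection gives order $n^2$, as a plain ring does. Well-placed intersections give the optimal order $n^{(m+2)/(m+1)}$, except at one critical cruising speed. For fixed angular speed, small errors and evenly interleaved crossings, we also obtain the leading constant of the decay rate. Maximizing it over placements is asymptotically the lattice sphere-packing problem in dimension $m+1$. For one intersection, the golden section is an optimal size-independent loop ratio.

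## I. Introduction

A platoon on a self-intersecting closed path must equalize its gaps while keeping conflicting vehicles apart. Hu, Pei, Ahmed and Jayawardhana [1] addressed both tasks by adding a barrier term to cyclic pursuit, and studied local exponential convergence for one central intersection. Their analysis treats the barrier as a perturbation. It requires the barrier gain to be $O(n^{-5/2})$ times the spacing gain, and it certifies a slower rate than that of a ring without intersections. This paper asks whether intersections can instead *accelerate* convergence, and where they should be placed to do so.

Related work falls into three groups. **(i)** In vehicle control, cyclic pursuit [2] has a decay rate of order $n^{-2}$, and the stability margin of open platoons can be improved by mistuning the gains [3]. Figure-eight roads have been studied through their stationary flows [4]. **(ii)** In probability, Angel, Peres and Wilson [5] found the asymptotic spectral gap of a cyclic Markov chain with one shortcut. Its order is $n^{-2}$ for rational positions and $n^{-3/2}$ for the golden ratio. A similar effect occurs on two glued cycles [6]. Feng and Gerencsér [8], extending [7], obtained mixing times of order $n^{(m+2)/(m+1)}$ for a biased walk with $m$ random shortcuts. **(iii)** For circulant graphs, diameters and mixing times have been expressed through lattices [9], [10].

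The Diophantine mechanism and the exponents that appear below come from the works in (ii). However, those works treat linear time-invariant chains, and for $m\ge2$ they give orders of magnitude for random placements only. The platoon presents two further difficulties. First, the vehicles coupled at an intersection are selected by the state. Second, the barrier is one-sided, since it acts only when a clearance is too small. The closed loop therefore has no spectrum to compute, and we use energy estimates instead.

*Contribution:* For a fixed number of intersections and large $n$, we prove the following.

1. Under bounded gain ratios, and for errors within the crossing clearance, one formula gives the settling time up to constant factors for every placement. It shows that the barrier gain saturates and that the acceleration vanishes at a critical speed (Theorem 1).
2. For fixed gains and angular speed, small errors and evenly interleaved crossings, the same formula gives the decay rate with its leading constant (Theorem 2).
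3. In that regime, the best rate over all placements is given by Hermite's constant. For one intersection, the golden section is optimal among size-independent ratios (Theorem 3).

As in [1], the vehicles are points with first-order dynamics. Recovery from large disturbances is not considered.

*Notation:* Vectors in $\mathbb C^n$ are indexed modulo $n$. We write $\|u\|$ for the Euclidean norm, $\langle u,w\rangle=\sum_iu_iw_i$, and $(\nabla u)_i=u_{i+1}-u_i$. The $j$-th unit vector is $\mathbf 1_j$, and $\mathbf 1_U$ is the indicator of a set $U$. For real $a$, let $a_+=\max(a,0)$ and $|a|_{\mathbb Z}=\operatorname{dist}(a,\mathbb Z)$. Integrals, measures and $L^2$ norms $\|\cdot\|_2$ on the path are taken over one period.

## II. Preliminary

### A. Closed Paths with Intersections

We multiply the phase variable of [1] by $n/2\pi$. The path becomes $\mathbb R/n\mathbb Z$, the desired gap becomes $1$, and the desired angular speed $v_d>0$ becomes $v=nv_d/2\pi$.

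The path passes through intersection $l\in\{1,\dots,m\}$ at two coordinates $p_l$ and $p_l'$. Let $P$ be the set of these passages modulo $n$. The *loop ratios* and *clearances* are

$$\rho_l=\frac{p_l'-p_l}{n},\qquad R_l=|n\rho_l|_{\mathbb Z},\qquad R=\min_lR_l. \tag{1}$$

In an equally spaced platoon, the distances to intersection $l$ of two vehicles on its two approaches differ by at least $R_l$. After exchanging $p_l$ and $p_l'$ if necessary, $b_l:=n\rho_l+R_l$ is an integer.

A placement is *balanced* if every $R_l=1/2$, so that the two streams at each intersection interleave evenly. The setting of [1], with $m=1$, $\rho_1=1/2$ and $n$ odd, is balanced.

### B. Multi-Vehicle Systems

Vehicle $i$ has position $y_i\in\mathbb R$, with $y_{i+n}=y_i+n$, and its velocity is the control input. Its nominal position, position error and spacing error are

$$s_i=i+\frac1n\sum_{h=1}^n(y_h-h),\qquad x_i=y_i-s_i,\qquad e_i=y_{i+1}-y_i-1. \tag{2}$$

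Thus $\sum_ix_i=0$ and $e=\nabla x$. Fourier expansion gives $4\|x\|/n\le\|e\|\le2\|x\|$, so $x$ and $e$ have the same exponential decay rates.

### C. Settling Time

For $0<r\le R$, let $\Omega_r=\{x\in\mathbb R^n:\sum_ix_i=0,\ \max_ix_i-\min_ix_i<r\}$.

**Definition 1** (Settling time). The worst-case decay and the settling time are

$$G_r(t)=\sup\frac{\|x(t)\|}{\|x(0)\|},\qquad T_r=\inf\{t\ge0:G_r(t)\le\tfrac12\}, \tag{3}$$

where the supremum is over all closed-loop solutions with $0\ne x(0)\in\Omega_r$.

Lemma 1 below shows that $\Omega_r$ is invariant and that $\|x\|$ is nonincreasing. Hence $G_r(t)\le2^{1-t/T_r}$.

### D. Problem Formulation

**Problem 1.** Determine the convergence speed under the controller of [1] as a function of $\rho=(\rho_1,\dots,\rho_m)$, and find the best placement.

Let $k_1>0$ be the spacing gain and $k_2>0$ the barrier gain, and put

$$c=v-k_1,\qquad\kappa=\min(k_2,|c|). \tag{4}$$

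Here $c$ is the speed at which long spacing waves travel along the road.

**Assumption 1.** The clearance satisfies $R>0$.

**Assumption 2.** For a given $K\ge1$, we have $k_1\le Kv$ and $\kappa\le Kk_1$.

Assumption 1 is necessary for the equally spaced platoon to be collision-free. For any fixed gains, Assumption 2 holds with $K$ independent of $n$ if either $v$ or $v_d$ is fixed. Unless stated otherwise, $C$ denotes positive constants depending only on $m$ and $K$.

## III. Controller and Error Dynamics

### A. Distributed Controller

The pair selected at intersection $l$ is $j_l=\max\{i:y_i<p_l\}$ and $j_l'=\max\{i:y_i<p_l'\}$. Put

$$d_l=(p_l-y_{j_l})-(p_l'-y_{j_l'}),\qquad\alpha_l=(R_l-|d_l|)_+.$$

Applying the controller of [1] at each intersection gives

$$\dot y_i=v+k_1e_i+f_i,\qquad f=k_2\sum_{l=1}^m\alpha_l\operatorname{sgn}(d_l)\,(\mathbf 1_{j_l'}-\mathbf 1_{j_l}). \tag{5}$$

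As in [1], the barrier radius equals the steady-state clearance. A larger radius would disturb the steady platoon, and a smaller one would leave the barrier inactive near it. Since $\sum_if_i=0$, we have $\dot s_i=v$ and $\dot x=k_1\nabla x+f$.

Solutions are understood in the sense of Filippov. At a switching state, $f$ is thus a convex combination of the values given by pairs with $y_j\le p_l\le y_{j+1}$ and $y_{j'}\le p_l'\le y_{j'+1}$. The pointwise estimates below hold for each such choice and are preserved by averaging over choices, so we write them for a single choice.

### B. Switched Error Dynamics

**Lemma 1.** *Under Assumption 1, solutions starting in $\Omega_r$, $r\le R$, exist for all $t\ge0$ and remain in $\Omega_r$. They satisfy $y_{i+1}-y_i>1/2$ and $d_l\ne0$. For the pair $(j,j')$ selected at intersection $l$,*

$$\alpha_l\operatorname{sgn}(d_l)=w_l(x_j-x_{j'})\quad\text{with }0\le w_l\le1, \tag{6}$$

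$$s_j-p_l,\ \ s_{j'}-p_l'\in(-\tfrac32,\tfrac12). \tag{7}$$

*The dissipation $D:=-\frac{d}{dt}\|x\|^2$ satisfies*

$$D\ge k_1\|e\|^2+2k_2\sum_l\alpha_l^2,\qquad\int_0^\infty D\,dt\le\|x(0)\|^2. \tag{8}$$

*Proof.* Let $x\in\Omega_r$, and write $d_l=d^0+x_{j'}-x_j$ with $d^0=j'-j-n\rho_l$. Since $|d^0|\ge R_l>|x_{j'}-x_j|$, the number $d_l$ is nonzero and has the sign of $d^0$. Therefore

$$\alpha_l=\big(R_l-|d^0|+\operatorname{sgn}(d^0)(x_j-x_{j'})\big)_+, \tag{9}$$

which gives (6). Each $\dot x_i$ is then a nonnegative combination of differences $x_h-x_i$. By the usual maximum principle for consensus systems, $\max_ix_i$ cannot increase and $\min_ix_i$ cannot decrease. This proves invariance. The right-hand side is bounded and measurable, so solutions exist for all time.

The gap bound and (7) follow from $|e_i|,|x_i|<r\le1/2$. Finally,
$$D=k_1\|e\|^2+2k_2\sum_lw_l(x_{j_l}-x_{j_l'})^2,$$
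which gives (8). ∎

## IV. Main Results

Define

$$\Lambda_q=\frac{k_1q^2}{n^2}+\frac{\kappa}{n}\sum_{l=1}^m|q\rho_l|_{\mathbb Z}^2,\qquad\Lambda=\min_{q\in\mathbb Z,\ q\ge1}\Lambda_q. \tag{10}$$

The first term describes the damping, by the spacing feedback, of a wave with $q$ periods. The second describes its damping at the intersections. If $q\rho_l$ is an integer, the wave displaces both approaches to intersection $l$ equally, and that barrier does not detect it. For $m=1$, an expression of this form appears in [5].

**Theorem 1** (Settling time). *There is $C=C(m,K)$ such that, under Assumptions 1–2, for all $n\ge C$, all placements and all $0<r\le R$,*

$$\frac1{C\Lambda}\le T_r\le\frac C\Lambda. \tag{11}$$

**Theorem 2** (Leading constant). *Fix $m,k_1,k_2,v_d$, so that $\kappa=k_2$ for large $n$. For each $\varepsilon\in(0,1/2)$ there are $n_0$ and $r_0>0$ such that, for all $n\ge n_0$, all balanced placements, all $0<r\le r_0$ and all $t\ge0$,*

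$$(1-\varepsilon)e^{-(1+\varepsilon)2\pi^2\Lambda t}\le G_r(t)\le(1+\varepsilon)e^{-(1-\varepsilon)2\pi^2\Lambda t}. \tag{12}$$

Let $\lambda_1(\Gamma)$ be the length of a shortest nonzero vector of a lattice $\Gamma$. Hermite's constant $\gamma_d$ is the maximum of $\lambda_1(\Gamma)^2$ over lattices of covolume one in $\mathbb R^d$. It is attained by the densest lattice sphere packings, and $\gamma_2=2/\sqrt3$. Put

$$\Delta_n=(k_1\kappa^m)^{1/(m+1)}\,n^{-(m+2)/(m+1)}.$$

**Theorem 3** (Placement). *Fix $m$, $k_1$ and $\kappa>0$, and let $n\to\infty$.*

1. *If $\rho$ is a fixed rational vector with least common denominator $a$, then $\Lambda=a^2k_1/n^2$ for large $n$.*
2. *We have $\max_\rho\Lambda=(\gamma_{m+1}+o(1))\Delta_n$. The same holds for the maximum over balanced placements.*
3. *If $\rho$ is uniform on $[0,1]^m$, then $\Pr(\Lambda\le\delta\Delta_n)\le2^m\delta^{(m+1)/2}$ for every $\delta>0$.*
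4. *If $m=1$ and $\rho$ is fixed, then $\liminf n^{3/2}\Lambda\le2\sqrt{k_1\kappa/5}$, with equality for $\rho=(3-\sqrt5)/2$.*

**Remark 1.** In the regime of Theorem 2, the central intersection has asymptotic rate $8\pi^2k_1/n^2$, four times that of a plain ring, for every fixed $k_2$. The best single intersection has rate $(4\pi^2/\sqrt3)\sqrt{k_1k_2}\,n^{-3/2}$. The golden section, rounded to a balanced placement, asymptotically achieves at least the fraction $\sqrt{3/5}$ of this optimum.

**Remark 2.** By Theorem 1, raising $k_2$ beyond $|v-k_1|$ improves $T_r$ by at most a constant factor. At the critical speed $v=k_1$, the settling time has order $n^2/k_1$ for every placement and every $k_2$. It has the same order when $k_2=O(k_1/n)$, which includes the gain condition of [1].

The theorems are proved in Section IV-E, after the necessary lemmas. In Sections IV-A to IV-C, Assumptions 1–2 hold, $n\ge C$, and $x(0)\in\Omega_R$. We write

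$$(\nabla_lx)_i=x_i-x_{i+b_l},\qquad z^l=(\nabla_lx)_+.$$

### A. Reduction to a Lattice

From (10),

$$\frac{k_1}{n^2}\le\Lambda\le\Lambda_1\le\frac{k_1}{n^2}+\frac{m\kappa}{4n}. \tag{13}$$

In particular, every minimizing $q$ satisfies $q\le C\sqrt n$. If each $\rho_l$ is changed by at most $1/n$, the new values $\tilde\Lambda_q$ satisfy

$$\big|\tilde\Lambda_q^{1/2}-\Lambda_q^{1/2}\big|\le\sqrt{\frac{m\kappa}{n}}\,\frac qn\le\sqrt{\frac{mK}n}\,\Lambda_q^{1/2}. \tag{14}$$

So rounding $\rho$ to $b/n$, or to a balanced placement, changes $\Lambda$ by a factor $1+O(n^{-1/2})$.

For $\kappa>0$, consider the lattice

$$\Gamma(\rho)=\Big\{\big(\sqrt{k_1}\,q/n,\ \sqrt{\kappa/n}\,(q\rho-h)\big):q\in\mathbb Z,\ h\in\mathbb Z^m\Big\}.$$

Its covolume is $\Delta_n^{(m+1)/2}$. Separating the cases $q\ne0$ and $q=0$ gives

$$\min(\Lambda,\kappa/n)=\lambda_1(\Gamma(\rho))^2\le\gamma_{m+1}\Delta_n. \tag{15}$$

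The next lemma shows that the one-sided differences $z^l$ suffice to control $x$.

**Lemma 2.** *If $\kappa\ge4k_1/n$, every real $x$ with $\sum_ix_i=0$ satisfies*

$$\Lambda\|x\|^2\le C\Big(k_1\|\nabla x\|^2+\frac\kappa n\sum_l\|z^l\|^2\Big).$$

*Proof.* Let $\Gamma=\Gamma(b/n)$. By (13)–(15), $\lambda_1(\Gamma)^2\ge\Lambda/C$. For $h=(h_0,\dots,h_m)\in\mathbb Z^{m+1}$, put
$$\hat h=\big(h_0/\sqrt{k_1},\ \sqrt{n/\kappa}\,h_1,\dots,\sqrt{n/\kappa}\,h_m\big).$$
The dual lattice $\Gamma^*$ consists of the $\hat h$ with $h_0+\sum_lh_lb_l\equiv0\pmod n$.

Banaszczyk's transference theorem [11] states that every point of $\mathbb R^{m+1}$ lies within distance $(m+1)/(2\lambda_1(\Gamma))$ of $\Gamma^*$. Hence the closed ball of this radius inscribed in the nonnegative orthant meets every translate of $\Gamma^*$. Every residue $a$ can therefore be written as
$$a\equiv h_0+\sum_lh_lb_l\pmod n,\qquad h_0,\dots,h_m\ge0,\qquad\|\hat h\|^2\le C/\Lambda.$$

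Let $N(a)=\big(\sum_i(x_i-x_{i+a})_+^2\big)^{1/2}$. This function is subadditive in $a$, so Cauchy–Schwarz gives

$$N(a)^2\le\Big(h_0\|\nabla x\|+\sum_lh_l\|z^l\|\Big)^2\le\frac C\Lambda\Big(k_1\|\nabla x\|^2+\frac\kappa n\sum_l\|z^l\|^2\Big).$$

The average of $N(a)^2$ over all residues is $\frac1{2n}\sum_{i,j}(x_i-x_j)^2=\|x\|^2$. ∎

### B. Dissipation at the Intersections

Fix $l$ and write $z=z^l$ and $b=b_l$. Let $J=J(t)$ be the index with $s_J\le p_l<s_{J+1}$. We first bound $z$ at the intersection, and then along the whole path.

**Lemma 3.** *We have $\kappa\int_0^\infty z_{J(t)}(t)^2\,dt\le C\|x(0)\|^2$.*

*Proof.* Since $\kappa\le K^2v$, the times $t\le2/v$ contribute at most $C\|x(0)\|^2$. For $j\in\mathbb Z$, let $W_j=\{t:s_j(t)\in[p_l-2,p_l]\}$. These windows have length $2/v$, each time lies in at most three of them, and $t\in W_{J(t)}$. By (8), it suffices to prove

$$\kappa\int_{W_j}z_j^2\,dt\le C\int_{W_j}D\,dt\qquad\text{whenever }W_j\subset[0,\infty). \tag{16}$$

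**Step 1: A nearby pair without barrier input.** By (7), at most $8m$ vehicles are selected during $W_j$. So there is $i\in\{j,\dots,j+16m\}$ such that neither $i$ nor $i+b$ is selected during $W_j$. On this window, $|\dot z_i|\le2k_1\|e\|$ and $|z_i-z_j|\le32m\|e\|$. Hence, for $t,t'\in W_j$,

$$z_j(t)\le z_j(t')+C\|e(t)\|+C\|e(t')\|+2k_1\int_{W_j}\|e\|. \tag{17}$$

**Step 2: Times at which $D$ controls $z_j$.** During $W_j$, the function $s_j+x_i$ moves from below $p_l-3/2$ to above $p_l-1/2$, with speed at most $v+k_1/2\le Cv$. It therefore lies in $[p_l-0.7,p_l-0.6]$ on a set $W'\subset W_j$ of measure at least $|W_j|/C$.

We claim that $\kappa z_j^2\le CD$ on $W'$. If $\|e\|\ge1/(200m)$, this follows from $z_j\le1/2$ and $\kappa\le Kk_1$. Suppose instead that $\|e\|<1/(200m)$ and $z_j>0$. Then $|x_j-x_i|<0.08$, so $p_l-y_j\in(0.52,0.78)$. Also,
$$p_l'-y_{j+b}=(p_l-y_j)-(R_l-z_j)\in(0.02,0.78).$$
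All gaps exceed $0.99$, so $(j,j+b)$ is the selected pair. By (9), $\alpha_l=z_j$, and (8) proves the claim.

Now square (17), multiply by $\kappa$, average over $t'\in W'$ and integrate over $t\in W_j$. By Cauchy–Schwarz,
$$\kappa\int_{W_j}z_j^2\le C\int_{W_j}\Big(D+\kappa\big(1+k_1^2/v^2\big)\|e\|^2\Big).$$
Assumption 2 and (8) then give (16). ∎

For an $n$-periodic function $\psi$, define $[\psi]_i=\int_{s_i}^{s_{i+1}}\psi(s)\,ds$. We call $[s_i,s_{i+1})$ the cell of vehicle $i$. For Lipschitz $\psi$ we have $\frac d{dt}[\psi]=v[\psi']$, and we put

$$\mathcal T(\psi,u)=v\langle[\psi'],u\rangle+k_1\langle[\psi],\nabla u\rangle.$$

This is the derivative of $\langle[\psi],u\rangle$ when $\dot u=k_1\nabla u$.

**Lemma 4.** *For every $u\in\mathbb C^n$,*

$$\langle[\psi'],u\rangle=-\sum_i\psi(s_{i+1})(\nabla u)_i, \tag{18}$$

$$\big|\mathcal T(\psi,u)-c\langle[\psi'],u\rangle\big|\le k_1\sum_i[\,|\psi'|\,]_i\,|(\nabla u)_i|, \tag{19}$$

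$$|\mathcal T(\psi,u)|\le\big(|c|\,\|\psi\|_2+v\|\psi'\|_2\big)\|\nabla u\|. \tag{20}$$

*Proof.* Summation by parts gives (18). Put $a_i=[\psi]_i-\psi(s_{i+1})$, so that $|a_i|\le[\,|\psi'|\,]_i$. By (18),
$$\mathcal T(\psi,u)=c\langle[\psi'],u\rangle+k_1\langle a,\nabla u\rangle=-c\langle[\psi],\nabla u\rangle+v\langle a,\nabla u\rangle.$$
These two expressions give (19) and (20). ∎

For a finite set $Q$ on the path and a width $L\ge4$, define

$$U=\{s:\operatorname{dist}(s,Q)<2L\},\qquad\chi(s)=\Big(1-\frac{(\operatorname{dist}(s,Q)-2)_+}{L}\Big)_+. \tag{21}$$

Then $|\chi'|\le\mathbf 1_U/L$, and every cell whose closure meets the support of $\chi$ lies in $U$. If $Q\supset P$, then (7) shows that $\chi=1$ on the cell of every selected vehicle.

The next proof adapts the weighted-energy method for transport equations [12]. The weight is made to vanish wherever a barrier acts, so the estimate is uniform in $k_2$.

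**Lemma 5.** *If $\kappa\ge4k_1/n$, then $\frac\kappa n\int_0^\infty\|z\|^2\,dt\le C\|x(0)\|^2$.*

*Proof.* **Step 1: The weight.** Use (21) with $Q=P\cup(P-b)$ and $L=4\max(1,k_1/|c|)$. Then
$$L\le n,\qquad k_1\le|c|L,\qquad\kappa L\le4Kk_1.$$
Put $\omega=1/n+\mathbf 1_U/L$ and $M=\int\omega$. We have $\omega\le2/L$ and $M\le1+16m$. Let $S\subset U$ be the arc $[p_l,p_l+L]$, and define a periodic function $\psi_0$ by

$$\psi_0'=\operatorname{sgn}(c)\Big(\frac ML\mathbf 1_S-\omega\Big),\qquad\min\psi_0=0.$$

The weight $\psi=(1-\chi)\psi_0$ satisfies $0\le\psi\le\psi_0\le M$ and $|\psi'|\le C\omega$. Let $H=\sum_i[\psi]_iz_i^2$, so that $0\le H\le C\|x\|^2$.

**Step 2: The derivative of $H$.** Put $g=\nabla_lx$. If $[\psi]_i\ne0$, then neither $i$ nor $i+b$ is selected, and $\dot g_i=k_1(g_{i+1}-g_i)$. Convexity of $a\mapsto a_+^2$ gives
$$\tfrac d{dt}z_i^2\le k_1(z_{i+1}^2-z_i^2).$$
Hence $\dot H\le\mathcal T(\psi,z^2)$, where the square is taken componentwise.

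Let $Z$ and $E$ be the step functions equal to $z_i$ and $|(\nabla z)_i|$ on cell $i$. On that cell, $|(\nabla z^2)_i|\le E(2Z+E)$. Also, $\int E^2\le4\|e\|^2$. Apply (19) to $\psi=\psi_0-\chi\psi_0$, and apply (18) to $\chi\psi_0$. Since $k_1\le|c|L$ and $\mathbf 1_U\le L\omega$, we obtain

$$\dot H\le-|c|\int\omega Z^2+\frac{M|c|}{L}\int_SZ^2+C|c|L\int\omega E(2Z+E).$$

By Young's inequality and $\omega\le2/L$, the last term is at most $\frac{|c|}2\int\omega Z^2+C|c|L\|e\|^2$. On $S$, Cauchy–Schwarz gives $Z^2\le2z_J^2+CL\|e\|^2$. Since $\omega\ge1/n$,

$$\dot H\le-\frac{|c|}{2n}\|z\|^2+C|c|\big(z_J^2+L\|e\|^2\big).$$

Multiply by $\kappa/|c|\le1$ and integrate in time. Lemma 3, the bound $\kappa L\le4Kk_1$ and (8) complete the proof. ∎

### C. A Slowly Decaying Wave

**Lemma 6.** *For every $0<r\le R$, we have $T_r\ge1/(C\Lambda)$.*

*Proof.* Let $q$ attain the minimum in (10). Put $\nu=2\pi q/n\le Cn^{-1/2}$ and $\Psi(s)=e^{\mathrm i\nu s}$, and note that $k_1\nu^2\le C\Lambda$. We follow the amplitude

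$$A(t)=e^{-\mathrm i\nu ct}\langle[\Phi],x\rangle,\qquad\Phi=\Psi+\zeta.$$

We will choose the correction $\zeta$ so that

$$|\Phi|\le1,\qquad\|\zeta\|_2\le0.1\sqrt n,\qquad|\dot A|\le C\sqrt n\big(\Lambda\|x\|+\sqrt{\Lambda D}\big). \tag{22}$$

Differentiation gives

$$e^{\mathrm i\nu ct}\dot A=k_1(e^{-\mathrm i\nu}-1+\mathrm i\nu)\langle[\Psi],x\rangle+\mathcal T(\zeta,x)-\mathrm i\nu c\langle[\zeta],x\rangle+\langle[\Phi],f\rangle. \tag{23}$$

The first term has modulus at most $C\sqrt n\,\Lambda\|x\|$.

**Case 1: $\kappa=k_2$.** Take $\zeta=0$. By (7), $|j_l'-j_l-n\rho_l|<2$. Using (8) and $k_2\le Kk_1$, we get

$$|\langle[\Psi],f\rangle|\le k_2\sum_l\alpha_l\big(2\pi|q\rho_l|_{\mathbb Z}+2\nu\big)\le C\sqrt{n\Lambda D}.$$

This proves (22).

**Case 2: $\kappa=|c|$.** Use (21) with $Q=P$ and

$$L=\min\Big(\frac{4Kk_1}{|c|},\ \frac n{3200m}\Big)\ge4,$$

where the first entry is infinite if $c=0$. Then $|U|\le8mL\le n/400$.

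Link two component arcs of $U$ if they contain the two passages of one intersection. On each resulting connected class, let $\Phi_0$ be constant and equal to the value of $\Psi$ at one point of that class. Any two points of a class are joined by arcs of total length at most $|U|$, using each intersection at most once. Hence, on $U$,

$$|\Phi_0-\Psi|\le\beta:=\min\Big(2,\ 8mL\nu+2\pi\sum_l|q\rho_l|_{\mathbb Z}\Big).$$

Put $\zeta=\chi(\Phi_0-\Psi)$. The first two bounds in (22) hold. Moreover, $\Phi$ takes the same constant value on both cells of each selected pair, so $\langle[\Phi],f\rangle=0$.

We claim that $k_1\beta^2/L\le Cn\Lambda$. If $L=n/(3200m)$, this follows from $\beta\le2$ and (13). Otherwise $k_1/L=\kappa/(4K)$, and
$$\frac{k_1\beta^2}{L}\le C\Big(k_1L\nu^2+\kappa\sum_l|q\rho_l|_{\mathbb Z}^2\Big)\le Cn\Lambda.$$

Now $|\zeta|\le\beta\mathbf 1_U$ and $|\zeta'|\le(\beta/L+\nu)\mathbf 1_U$. Since $|c|\le4Kk_1/L$ and $v\le k_1+|c|\le Ck_1$,

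$$|c|\,\|\zeta\|_2+v\|\zeta'\|_2\le Ck_1\big(\beta/\sqrt L+\nu\sqrt L\big)\le C\sqrt{k_1n\Lambda}.$$

By (20) and (8), the second term of (23) has modulus at most $C\sqrt{n\Lambda D}$. The third has modulus at most $C\nu\sqrt{k_1n\Lambda}\,\|x\|\le C\sqrt n\,\Lambda\|x\|$. This proves (22) in Case 2.

In both cases, take $x_i(0)=\frac r4\cos(\nu s_i(0))$. Since $0<2q<n$, this vector lies in $\Omega_r$, and at time zero

$$|\langle[\Psi],x\rangle|=\frac{\sin(\nu/2)}{\nu/2}\sqrt{\frac n2}\,\|x(0)\|\ge0.7\sqrt n\,\|x(0)\|.$$

Thus $|A(0)|\ge0.6\sqrt n\,\|x(0)\|$, while $|A(t)|\le\sqrt n\,\|x(t)\|$. Integrating (22), with Cauchy–Schwarz and (8), gives

$$\|x(t)\|\ge\big(0.6-C\Lambda t-C\sqrt{\Lambda t}\big)\|x(0)\|.$$

The factor exceeds $1/2$ when $\Lambda t$ is below a sufficiently small constant. ∎

### D. Averaging over One Lap

Consider the setting of Theorem 2. Constants may now depend on $m,k_1,k_2,v_d$. The lap time $\tau=n/v=2\pi/v_d$ is fixed. Define

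$$\mathcal M=\frac{k_1}2\nabla^\top\nabla+\frac{k_2}{2n}\sum_l\nabla_l^\top\nabla_l,\qquad\mathcal E=\langle\mathcal Mx,x\rangle,\qquad\eta=r+n^{-1/2}.$$

**Lemma 7.** *Let $\Sigma$ be a real symmetric orthogonal circulant matrix, and let $V=\langle\Sigma x,x\rangle$. Suppose that $x(0)\in\Omega_r$ and that $\eta$ is sufficiently small. Then, on every time interval $I$ of length $\tau$,*

$$\int_I\dot V=-2\int_I\langle\mathcal M\Sigma x,x\rangle+O(\eta)\int_I\mathcal E,\qquad\int_I|\dot V|\le C\int_I\mathcal E. \tag{24}$$

*The constants do not depend on $\Sigma$ or on the balanced placement.*

*Proof.* Put $u=\Sigma x$ and $B=\int_I(D+\mathcal E)$. Since $\Sigma$ commutes with $\nabla$ and $\nabla+\nabla^\top=-\nabla^\top\nabla$, equation (6) gives

$$\dot V=-k_1\langle\nabla x,\nabla u\rangle-2k_2\sum_lF_l,\qquad F_l=w_l(x_{j_l}-x_{j_l'})(u_{j_l}-u_{j_l'}).$$

By (8), we also have $\|\dot u\|=\|\dot x\|\le C\sqrt D$.

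**Step 1: Freezing the state.** Fix $l$ and $t'\in I$. Put $g=\nabla_lx(t')$, $h=\nabla_lu(t')$ and $\bar{\mathcal E}=\mathcal E(t')$. Then $\|g\|^2=\|h\|^2\le Cn\bar{\mathcal E}$. Let $\epsilon_i$ be the sum of

$$|(\nabla x)_a(t')|+|(\nabla u)_a(t')|+\int_I\big(|\dot x_a|+|\dot u_a|\big)$$

over the indices $a$ within distance one of $i$ or $i+b_l$. Cauchy–Schwarz gives $\|\epsilon\|^2\le C(B+\bar{\mathcal E})$.

By (7), the selected pair $(j,j')$ satisfies $|j-J|\le1$ and $|j'-J-b_l|\le1$. So, throughout $I$,
$$x_j-x_{j'}=g_J+O(\epsilon_J),\qquad u_j-u_{j'}=h_J+O(\epsilon_J).$$

**Step 2: The two signs of the barrier.** Let $\xi=p_l-s_J\in[0,1)$. Balance gives $p_l'-s_{J+b_l}=\xi-1/2$. Since $|x_i|<r$, equation (9) yields the following.

- If $\xi\in(1/2+r,1-r)$, the pair is $(J,J+b_l)$ and $w_l(x_j-x_{j'})=\max(x_j-x_{j'},0)$.
- If $\xi\in(r,1/2-r)$, the pair is $(J,J+b_l-1)$ and $w_l(x_j-x_{j'})=\min(x_j-x_{j'},0)$.

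For each residue $J$, each of these cases occupies time $(1/2-2r)\tau/n$ in $I$. The remaining time is $4r\tau/n$, and there we use only $0\le w_l\le1$. The two branches are Lipschitz and sum to the identity. Therefore

$$\int_IF_l=\frac\tau{2n}\langle g,h\rangle+\frac1nO\big(r\|g\|^2+\|\epsilon\|\|g\|+\|\epsilon\|^2\big)=\frac\tau{2n}\langle g,h\rangle+O(\eta)(B+\bar{\mathcal E}).$$

The same estimates give $\int_I|F_l|\le C(B+\bar{\mathcal E})$.

Averaging over $t'\in I$ proves (24) with $B$ in place of $\int_I\mathcal E$. When $\Sigma$ is the identity, this reads $\int_ID=2\int_I\mathcal E+O(\eta)B$. Hence $B\le C\int_I\mathcal E$ for small $\eta$, and (24) follows. ∎

### E. Proofs of the Theorems

*Proof of Theorem 1.* The lower bound is Lemma 6. For the upper bound, we claim that
$$\Lambda\int_0^\infty\|x\|^2\,dt\le C\|x(0)\|^2.$$
If $\kappa\ge4k_1/n$, this follows from Lemmas 2 and 5 and (8). Otherwise (13) gives $\Lambda\le Ck_1/n^2$, so $\Lambda\|x\|^2\le Ck_1\|e\|^2\le CD$, and (8) applies. Since $\|x\|$ is nonincreasing, the claim yields $G_r(t)^2\le C/(\Lambda t)$. ∎

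*Proof of Theorem 2.* **Step 1: Gaps in the spectrum of $\mathcal M$.** On mean-zero vectors, the eigenvalues of $\mathcal M$ are

$$\mu_q=2k_1\sin^2\frac{\pi q}n+\frac{2k_2}n\sum_l\sin^2\frac{\pi qb_l}n,\qquad1\le q\le n/2.$$

Let $\mu$ be the smallest, and let $\tilde\Lambda_q$ and $\tilde\Lambda$ be the quantities (10) for the ratios $b/n$. By (15), $\mu\le2\pi^2\tilde\Lambda=o(1/n)$, uniformly in the placement. Whenever $\mu_q\le2\mu$, all the sines are therefore $o(1)$, and $\mu_q=(2\pi^2+o(1))\tilde\Lambda_q$. With (14), this gives $\mu=(2\pi^2+o(1))\Lambda$.

For large $n$, the indices with $\mu_q\le2\mu$ give distinct vectors of $\Gamma(b/n)$ of length at most $2\lambda_1$. Open balls of radius $\lambda_1/2$ around these vectors are disjoint, so there are at most $5^{m+1}$ such indices. Put $\lambda_-=(1-\varepsilon/2)\mu$. By the pigeonhole principle, there are $\lambda_+\in(\mu,(1+\varepsilon/2)\mu)$ and $\delta=\delta(\varepsilon,m)>0$ such that
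$$|\lambda_\pm-\mu_q|\ge\delta\mu_q\quad\text{for all }q.$$

**Step 2: A monotone quadratic form.** We use a cone argument of the kind familiar from inertial manifolds [13]. For $\lambda\in\{\lambda_-,\lambda_+\}$, apply Lemma 7 with $\Sigma=\operatorname{sgn}(\lambda-\mathcal M)$. We have $\lambda=O(1/n)$ and $\lambda|V|\le2\mathcal E$. On $I=[t_0,t_0+\tau]$, it follows that

$$\begin{aligned}e^{2\lambda\tau}V(t_0+\tau)-V(t_0)&=\int_Ie^{2\lambda(t-t_0)}(2\lambda V+\dot V)\\&=2\int_I\big\langle|\lambda-\mathcal M|\,x,x\big\rangle+O(\eta)\int_I\mathcal E\\&\ge(2\delta-C\eta)\int_I\mathcal E.\end{aligned}$$

Choose $r_0$ and $n_0$ so that $C\eta\le2\delta$. Then $e^{2\lambda t}V(t)\ge V(0)$ at every multiple $t$ of $\tau$.

For $\lambda=\lambda_-$, we have $V=-\|x\|^2$. Thus every solution satisfies $\|x(t)\|\le e^{-\lambda_-t}\|x(0)\|$ at these times.

For $\lambda=\lambda_+$, take $x(0)\in\Omega_r$ to be an eigenvector for $\mu$. Then $V(0)=\|x(0)\|^2$ and $V\le\|x\|^2$. Thus $\|x(t)\|\ge e^{-\lambda_+t}\|x(0)\|$ at these times.

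Since $\|x\|$ is nonincreasing and $e^{\lambda_\pm\tau}\to1$, these bounds give (12) for all $t\ge0$. ∎

*Proof of Theorem 3.* 1) If $a$ does not divide $q$, then $\Lambda_q\ge\kappa/(na^2)$. For large $n$, this exceeds $\Lambda_a=a^2k_1/n^2$, which is the minimum over multiples of $a$.

2) The upper bound follows from (15), because $\Delta_n=o(1/n)$. For the lower bound, put $X=(\kappa/(n\Delta_n))^{1/2}$, which tends to infinity. Then

$$\Delta_n^{-1/2}\Gamma(\rho)=\{(X^{-m}q,\ X(q\rho-h)):q\in\mathbb Z,\ h\in\mathbb Z^m\}.$$

For $\rho$ uniform on $[0,1]^m$, the law of this lattice converges weakly, as $X\to\infty$, to the invariant probability measure on lattices of covolume one [14, Section 1]. For each $\varepsilon>0$, the set $\{\lambda_1^2>\gamma_{m+1}-\varepsilon\}$ is open and nonempty, so it has positive measure. For every large $n$, some $\rho$ therefore satisfies $\Lambda>(\gamma_{m+1}-\varepsilon)\Delta_n$. By (14), rounding it to a balanced placement changes $\Lambda$ by a factor $1+o(1)$.

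3) The event requires some $q\le n\sqrt{\delta\Delta_n/k_1}$ with $|q\rho_l|_{\mathbb Z}\le\sqrt{\delta n\Delta_n/\kappa}$ for all $l$. Each $q\rho$ is uniform modulo one. The union bound gives
$$n\sqrt{\delta\Delta_n/k_1}\,\big(2\sqrt{\delta n\Delta_n/\kappa}\big)^m=2^m\delta^{(m+1)/2}.$$

4) We follow the argument of [5, Theorem 5]. Rational $\rho$ is covered by 1), so let $\rho$ be irrational. By (15), $n^{3/2}\Lambda$ is bounded, so the minimizing $q$ tends to infinity. Moreover,

$$n^{3/2}\Lambda_q=k_1q^2n^{-1/2}+\kappa n^{1/2}|q\rho|_{\mathbb Z}^2\ge2\sqrt{k_1\kappa}\;q|q\rho|_{\mathbb Z}.$$

Equality holds up to a factor $1+o(1)$ when $q\to\infty$ and $n$ is the integer nearest to $k_1q^2/(\kappa|q\rho|_{\mathbb Z}^2)$. Hence
$$\liminf_nn^{3/2}\Lambda=2\sqrt{k_1\kappa}\,\liminf_qq|q\rho|_{\mathbb Z}.$$
By Hurwitz's theorem [15, Chapter XI], the last lower limit is at most $1/\sqrt5$, with equality for $\rho=(3-\sqrt5)/2$. ∎

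## V. Numerical Illustration

The table evaluates (10) for one intersection, with the gains $k_1=3.5$ and $k_2=25$ used in the simulations of [1], and with $\kappa=k_2$. The entries are $n^2\Lambda/k_1$, the leading-order speed-up over a plain ring. They are values of the asymptotic formula; no simulation was run.

| $n$ | Central intersection | Golden section, rounded to be balanced | Rounded $n\rho$ | Slowest wave $q$ (golden) |
|---|---|---|---|---|
| 21 | 4 | 9.4 | 8.5 | 2 |
| 201 | 4 | 37.9 | 76.5 | 3 |
| 2001 | 4 | 109.6 | 764.5 | 8 |

The central intersection leaves the two-period wave almost undetected at every size. At the golden section, the slowest wave has more periods as $n$ grows, so the speed-up over the ring increases without bound.

## VI. Conclusion

For a fixed number of intersections, bounded gain ratios and errors within the crossing clearance, the settling time of a large smooth-crossing platoon has order $1/\Lambda$. With fixed gains and away from the critical speed, placement alone reduces it from order $n^2$ to the optimal order $n^{(m+2)/(m+1)}$. For fixed angular speed, balanced placements and small errors, the decay rate is asymptotically $2\pi^2\Lambda$, and its maximum is determined by the densest lattice packing in dimension $m+1$. The leading constant for fixed $v$, the case of growing $m$, and higher-order vehicle dynamics are not settled here.
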